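\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\SP}{\lVert\mathit{SP_w}(s,t)\rVert}
\newcommand{\SGP}{\lVert\mathit{SGP_w}(s,t)\rVert}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Approximating shortest paths in weighted meshes with Steiner points: tight weight-independent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortest paths in a mesh of weighted cells are commonly approximated by placing Steiner points on the cell boundaries and searching the resulting graph. We study the worst-case relative error of this method, over all weights and all pairs of corners. For every triangulated polyhedral surface we give a placement of $O(\varepsilon^{-1/2})$ points per edge whose error is at most $\varepsilon$ for all weights simultaneously. The constant depends only on the triangles around the ends of the edge. Every placement on the edges with this guarantee needs $\Omega(\varepsilon^{-1/2})$ points on each interior edge. We also determine the error when each edge is divided into $m$ equal parts. It is $\Theta(m^{-4/3})$ in square and hexagonal meshes, and in cubic meshes of any fixed dimension, but $\Theta(m^{-16/15})$ in equilateral triangular meshes. In well-shaped planar convex meshes of maximum degree $D\ge3$ it is $O(m^{-1-1/(2^{D-1}-1)})$, and for every $D$ some mesh attains this exponent.
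\end{abstract}

\section{Introduction}

Routes over a terrain, motions of robots and game characters, and first arrivals of seismic waves are all shortest paths in a medium where the cost of travel changes from place to place. The standard model for them is the \emph{weighted region problem} (WRP) of Mitchell and Papadimitriou~\cite{MP}.

In this model the medium is a \emph{mesh} $\M$: a finite set of convex polygons, called \emph{cells}, that lie in the plane or form a polyhedral surface. All angles of a cell are smaller than $\pi$, and two cells meet in a common edge, in a common corner, or not at all. An edge shared by two cells is \emph{interior}. A weight assignment $w$ gives each cell $C$ a weight $\omega_C\in[0,\infty]$. A \emph{path} is a chain of segments, called \emph{links}, each assigned to a cell of finite weight that contains it. A link costs its length times the weight of its cell, so travel along an edge can use the smaller of the two adjacent weights. We write $\SP$ for the infimum of the costs of the paths between corners $s$ and $t$.

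In practice the problem is discretized. One chooses a finite set $S$ of \emph{Steiner points} on the edges. These points and the corners are the \emph{nodes} of a graph, in which any two nodes of a cell are joined by a link. Let $\SGP$ be the cost of a shortest path in this graph. We define $\err(\M,S)$ as the least $\varepsilon\ge 0$ such that
\[
\SGP\le(1+\varepsilon)\SP\qquad\text{for all weights $w$ and all corners $s,t$.}
\]
When $S$ divides every edge into $m$ equal parts we write $\err_m(\M)$. We consider two questions. How many points are needed for a given error? How good are equally spaced points?

\subsection{Previous results}

The case without Steiner points was settled for the three regular meshes by Bose, Esteban, Orden and Silveira~\cite{BEOS23,BEOS24}. The worst-case ratio is $2/\sqrt3$ for triangles, $2/\sqrt{2+\sqrt2}$ for squares, and $2/\sqrt{2+\sqrt3}$ for hexagons. These are the values that Bailey et al.~\cite{BNTK} had found for weights in $\{1,\infty\}$. In that setting, therefore, arbitrary weights are no worse than obstacles.

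Equally spaced points were used by Moser~\cite{Moser} for seismic rays, and by Lanthier, Maheshwari and Sack~\cite{LMS} for terrains. The guarantee in~\cite{LMS} is additive: each link loses at most about $1/m$ times its weight times the length of the longest edge.

Relative guarantees have been obtained from points in geometric progression. Sun and Reif~\cite{SR} use $O(\varepsilon^{-1}\log\frac1\varepsilon)$ points per edge, with a constant that does not depend on the weights. Aleksandrov, Maheshwari and Sack~\cite{AMS} move the points from the edges to the angle bisectors. They need $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ points per triangle and $O(\frac{n}{\sqrt\varepsilon}\log\frac n\varepsilon\log\frac1\varepsilon)$ time for $n$ triangles, with constants that do depend on the weights. In three dimensions, Aleksandrov et al.~\cite{ADMS} use $O(\varepsilon^{-2}\log\frac1\varepsilon)$ points per tetrahedron. All these bounds also depend on the shapes of the cells.

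\subsection{Our results}

We first show that $\Theta(\varepsilon^{-1/2})$ points per interior edge are necessary and sufficient for $\err(\M,S)\le\varepsilon$ on every triangulated surface (Theorem~\ref{thm:opt} and Proposition~\ref{prop:opt}). The placement is explicit and does not look at the weights. This improves the weight-independent bound of~\cite{SR} quadratically, and removes both the logarithm and the weights from the bound of~\cite{AMS}. The lower bound concerns the graphs defined above, not arbitrary algorithms.

We then turn to equally spaced points. Their error is governed by the exponents
\[
\beta_k=\frac{2^k}{2^k-1},\qquad \beta_2=\tfrac43,\quad\beta_3=\tfrac87,\quad\beta_4=\tfrac{16}{15},\ \ldots
\]
In a well-shaped planar mesh with at most $D\ge3$ edges at each corner, the error is $O(m^{-\beta_{D-1}})$, and for every $D$ some mesh attains this rate (Theorem~\ref{thm:degree}). We find the exact rate for each of the three regular meshes (Theorem~\ref{thm:regular}) and for cubic meshes in every dimension (Theorem~\ref{thm:cubic}); see Table~\ref{tab}. For instance, $O(\varepsilon^{-3/2})$ equally spaced points per cube suffice in three dimensions. It also follows that, once there are many Steiner points, the worst case no longer occurs for weights in $\{1,\infty\}$ (Observation~\ref{obs:obstacles}).

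\begin{table}[htb]
\centering
\begin{tabular}{||l|c|c|c||}
\hline
Mesh & No Steiner points & $m$ equal parts & Best $m$ points\\
 & \cite{BEOS23,BEOS24} & per edge & per edge\\ \hline
Triangular & $\le 0.155$ & $\Theta(m^{-16/15})$ & $\Theta(m^{-2})$\\
Square & $\le 0.083$ & $\Theta(m^{-4/3})$ & $\Theta(m^{-2})$\\
Hexagonal & $\le 0.036$ & $\Theta(m^{-4/3})$ & $\Theta(m^{-2})$\\
Cubic, fixed dimension & & $\Theta(m^{-4/3})$ & \\ \hline
\end{tabular}
\caption{Worst-case relative error over all weights, for meshes that contain all the cells around some corner. No constant depends on the number of cells.}
\label{tab}
\end{table}

\subsection{Comparison with earlier analyses}

The proofs in~\cite{BEOS23,BEOS24} bound a ratio separately on each piece of the path. This cannot give our bounds, because rounding may stretch a very short link by a constant factor. We compare whole paths instead. By Snell's law, the first-order effects of rounding cancel between consecutive links. This is Fermat's principle, which is also behind the second-order error estimates used for smooth media in seismology~\cite{Moser}.

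The difficulty lies in the second-order terms, which are large for links that cut close to a corner, possibly through very heavy cells. We control them with a form of the virial identity of mechanics (Lemma~\ref{lem:radial}), which charges these links to the cost of the path. The exponents $\beta_k$ appear because a shortest path can approach a corner through several nested scales. Similar repeated square roots occur in Sturm's error bounds for semidefinite programs~\cite{Sturm}.

\section{Shortest paths and rounding}\label{sec:tools}

For upper bounds we may assume that all weights are positive: replace the zero weights by $\zeta>0$ and let $\zeta\to0$. Our lower bounds use infinite weights. Since the graph is finite, these can be replaced by large finite weights.

\subsection{Moving the breakpoints}

\begin{lemma}\label{lem:normal}
If the weights are positive and $\SP<\infty$, a shortest path exists. In a shortest path with the fewest links, all links have positive length, consecutive links have different cells, and a subpath that uses $j$ different cells has fewer than $2^j$ links.
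\end{lemma}

\begin{proof}
Suppose that two links have the same cell and no link between them has a cheaper cell. By convexity, these links and all those between them can be replaced by one link at no extra cost. When no such replacement is possible, a cheapest cell of any subpath occurs in it only once, and the bound $2^j-1$ follows by induction. So only finitely many sequences of cells need to be considered, and the minimum exists by compactness. Links of length zero can be deleted.
\end{proof}

Fix such a path, with breakpoints $s=x_0,x_1,\ldots,x_N=t$. Link $i$ goes from $x_{i-1}$ to $x_i$, and has cell $C_i$, weight $\omega_i$, unit direction $u_i$, and \emph{momentum} $p_i=\omega_iu_i$. It is a \emph{run} if it lies on an edge.

Until Section~\ref{sec:cubic} we assume that $s$ and $t$ are the only corners on the path; otherwise we split the path and approximate each part. Then each $x_i$ with $0<i<N$ is interior to the edge shared by $C_i$ and $C_{i+1}$. No two runs are consecutive, since they could be merged in the cheaper cell. Differentiating the cost as $x_i$ slides along its edge gives Snell's law~\cite{MP}:
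\begin{equation}\label{eq:snell}
p_i-p_{i+1}\ \text{ is orthogonal to the edge containing } x_i .
\end{equation}

The \emph{excess} of a vector $v$ with respect to a unit vector $u$ is $\ex_u(v)=|v|-u\cdot v$. It is non-negative and subadditive, and it vanishes on the non-negative multiples of $u$. If $v\neq0$ has component $v_\perp$ orthogonal to $u$, then
\begin{equation}\label{eq:ex}
\frac{|v_\perp|^2}{2|v|}\le \ex_u(v)\le\frac{|v-\mu u|^2}{2\mu}\qquad\text{for every }\mu>0 .
\end{equation}
The two inequalities follow from $|v_\perp|^2=\ex_u(v)(|v|+u\cdot v)$ and from $2\mu|v|\le|v|^2+\mu^2$.

\begin{observation}\label{obs:move}
Keep $s$ and $t$ fixed, and move every other $x_i$ to a point $x_i'$ of the same closed edge. Then the cost increases by exactly $\sum_i\omega_i\ex_{u_i}(x'_i-x'_{i-1})$. A link of length $l$ whose ends move by $\delta$ and $\delta'$ has excess at most $(\delta+\delta')^2/(2l)$.
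\end{observation}

Indeed, by~\eqref{eq:snell} the sum $\sum_i p_i\cdot(x_i-x_{i-1})=\SP$ does not change when the points move. The second claim is~\eqref{eq:ex} with $\mu=l$.

To \emph{round} a breakpoint is to move it to a nearest node of its edge. Rounding weakly preserves the order along an edge, so a run whose ends are rounded has excess zero.

\subsection{Paths near a corner}

For a corner $o$, let $\rho_o$ be the smallest distance from $o$ to an edge that belongs to a cell at $o$ but does not contain $o$. Put $R_o=\rho_o/2$. The \emph{disk} $B_o$ consists of the points of the cells at $o$ whose distance to $o$ is less than $R_o$. These disks are pairwise disjoint, because $\rho_o\le|o-o'|$ for any two corners $o,o'$ of a cell.

A \emph{cut at $o$} is a link that is not a run and whose ends lie on two edges at $o$. When working at $o$ we take it as the origin, and we call $q=p\cdot x/|x|$ the \emph{radial momentum} at a point $x\ne o$ of a link with momentum $p$. Consider a cut of weight $\omega$ and length $l$ across an angle $\theta$, whose ends are at distances $r$ and $r'$ from $o$. Along it, $q$ goes from $\omega(r'\cos\theta-r)/l$ to $\omega(r'-r\cos\theta)/l$. Writing $\Delta q$ for the increase, we have
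\begin{equation}\label{eq:cut}
l\ge(r+r')\sin\tfrac\theta2,\qquad
\Delta q=\frac{2\omega(r+r')\sin^2\frac\theta2}{l}\ge2\omega\sin^2\tfrac\theta2 .
\end{equation}

\begin{lemma}\label{lem:radial}
Along a subpath in $B_o$, the radial momentum is continuous and non-decreasing, and the cost equals the increase of $p\cdot x$. Moreover,
\[
\sum_{o}\ \sum_{\text{cuts at $o$ inside }B_o}R_o\,\Delta q\ \le\ \SP .
\]
\end{lemma}

\begin{proof}
Breakpoints in $B_o$ lie on edges at $o$, so $p\cdot x$ and $q$ are continuous by~\eqref{eq:snell}. Along a link, $p\cdot x$ grows by $\omega$ per unit length, and $q$ is $\omega$ times the derivative of the convex function $|x|$. This proves the first claim.

Now take a maximal subpath in $B_o$, and let $q_-$ and $q_+$ be the limits of $q$ at its start and its end. If both ends are at distance $R_o$ from $o$, its cost is $R_o(q_+-q_-)$. If it starts at $s=o$, then $q_->0$ and its cost is $R_oq_+\ge R_o(q_+-q_-)$. The case $t=o$ is symmetric. Hence each such subpath pays for its own cuts, and these subpaths are disjoint.
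\end{proof}

\section{An optimal placement}

Let $\M$ be a triangulated surface or a planar triangulation. For an edge $e$ with endpoint $o$, let $\sigma(e,o)$ be the least value of $\sin\frac\theta2$ over the angles $\theta$ at $o$ of the triangles that contain $e$.

\begin{definition}
For $\varepsilon>0$, the set $S_\varepsilon$ contains, for every edge $e$ and each endpoint $o$ of $e$, the interior points of $e$ whose distance to $o$ is
\[
\rho_o\sinh^2\!\big(j\,\sigma(e,o)\sqrt\varepsilon/4\big)\qquad\text{for some } j\in\{1,2,\ldots\}.
\]
\end{definition}

Far from $o$ this is close to a geometric progression, as in~\cite{AMS,SR}. Near $o$ the distances grow quadratically.

\begin{theorem}\label{thm:opt}
For every triangulated mesh and every $\varepsilon>0$, we have $\err(\M,S_\varepsilon)\le\varepsilon$. The number of points of $S_\varepsilon$ on an edge $e$ is at most
\[
\frac{4}{\sqrt\varepsilon}\sum_{o\text{ endpoint of }e}\frac{\arsinh\sqrt{|e|/\rho_o}}{\sigma(e,o)} .
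\]
\end{theorem}

\begin{proof}
The count follows from the definition. The function $r=\rho_o\sinh^2\varphi$ has the increasing derivative $2\sqrt{r(r+\rho_o)}$. So a point of $e$ at distance $r$ from $o$ is at a distance $\delta$ from the nearest node with
\[
\delta^2\le\tfrac\varepsilon4\,\sigma(e,o)^2\,r(r+\rho_o).
\]
Round all the breakpoints. Runs have excess zero. In a triangle every other link is a cut at some corner $o$; if there are two choices, fix one. By Observation~\ref{obs:move} and~\eqref{eq:cut}, this cut contributes at most
\[
\frac{\omega(\delta^2+\delta'^2)}{l}\le\frac\varepsilon4\cdot\frac{\omega\sin^2\frac\theta2\,(r+r')(r+r'+\rho_o)}{l}\le\frac\varepsilon4\,(\omega l+R_o\Delta q).
\]
The terms $\omega l$ add up to at most $\SP$. By Lemma~\ref{lem:radial}, so do the terms $R_o\Delta q$ of the cuts inside their disks. Any other cut has $r+r'\ge R_o$, and then~\eqref{eq:cut} gives $R_o\Delta q\le2\omega l$. The total increase is at most $\frac\varepsilon4(1+1+2)\SP$.
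\end{proof}

\begin{definition}
A mesh is \emph{$\kappa$-shaped} if all its angles lie in $[1/\kappa,\pi-1/\kappa]$, and $\diam C\le\kappa\rho_o$ for every corner $o$ of every cell $C$.
\end{definition}

Every mesh is $\kappa$-shaped for some $\kappa$, and a single $\kappa$ serves for all finite parts of the regular tilings.

\begin{corollary}\label{cor:opt}
Let $0<\varepsilon\le\frac12$. Every $\kappa$-shaped mesh has a placement with $O_\kappa(\varepsilon^{-1/2})$ points per edge and error at most $\varepsilon$. In a $\kappa$-shaped planar triangulation with $n$ triangles and positive weights, a $(1+\varepsilon)$-approximate shortest path between two corners can be found in $O_\kappa(\frac n{\sqrt\varepsilon}\log\frac n\varepsilon)$ time.
\end{corollary}

\begin{proof}
Triangulate the cells by diagonals. Up to similarity, the possible cells form a compact family of polygons with no three collinear corners, and cells with a common corner have comparable diameters. So $1/\sigma(e,o)$ and $|e|/\rho_o$ are $O_\kappa(1)$ in the triangulation. Apply Theorem~\ref{thm:opt} and discard the points on the diagonals, which can be bypassed by convexity. For the time bound, use the algorithm of Sun and Reif~\cite{SR}, which searches the graph of a triangulation with at most $m$ points per edge in $O(nm\log(nm))$ time.
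\end{proof}

Our lower bounds rest on the following counterpart of Observation~\ref{obs:move}, which is a telescoping sum.

\begin{observation}\label{obs:cal}
Choose a unit vector $u_C$ for each cell of finite weight, and put $\Phi(x)=\omega_Cu_C\cdot x$ on $C$. If these values agree wherever a path changes cell, then its cost is the increase of $\Phi$ along it plus $\sum\omega_C\ex_{u_C}(v)$, summed over its links $v$.
\end{observation}

\begin{proposition}\label{prop:opt}
If $S$ has at most $m\ge1$ points on some interior edge $e$, then $\err(\M,S)=\Omega(m^{-2})$. The constant depends only on the shape of a cell containing $e$.
\end{proposition}

\begin{proof}
Let $C,C'$ share $e$, scale so that $\diam C=1$, and let $s$ be a corner of $C$ outside $e$. Take as the origin a point of $e$ at distance $\Omega(1/m)$ from all nodes of $e$, other than the foot of the perpendicular from $s$. Put $u_C=-s/|s|$. Let $t$ be the endpoint of $e$ with $u_C\cdot t>0$, and put $u_{C'}=t/|t|$. Set $\omega_C=1$ and $\omega_{C'}=u_C\cdot u_{C'}$, and make all other weights infinite. Then $\Phi$ is well defined, and the path from $s$ through the origin to $t$ costs $\Phi(t)-\Phi(s)\le2$. A path in the graph stays in $C$ until it reaches a node $z\in e$. By Observation~\ref{obs:cal} and~\eqref{eq:ex}, it costs at least $\ex_{u_C}(z-s)=\Omega(m^{-2})$ more.
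\end{proof}

\section{Equally spaced points in planar meshes}

In this section $\M$ is planar and $\kappa$-shaped, and $m$ is sufficiently large. Constants may depend on $\kappa$ and on the parameters $k,\eta$ below, but not on the weights or on the number of cells.

A \emph{visit} to $o$ is a maximal sequence of consecutive breakpoints in $B_o$. By Lemma~\ref{lem:normal}, a visit has $O(1)$ points. When working at $o$ we rescale so that $R_o=1$. A run on an edge at $o$ is \emph{inward} if it moves towards $o$, and \emph{outward} otherwise.

\subsection{Rounding near a corner}

\begin{definition}
Let $k\ge2$ and $0<\eta<1$. A mesh is \emph{$(k,\eta)$-shallow} if, whatever the weights and the endpoints, the path fixed in Section~\ref{sec:tools} never has $k$ consecutive cuts at a corner $o$ within distance $\eta R_o$ of $o$.
\end{definition}

\begin{lemma}\label{lem:upper}
If $\M$ is $(k,\eta)$-shallow, then $\err_m(\M)=O(m^{-\beta_k})$.
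\end{lemma}

\begin{proof}
Two disjoint edges of a cell $C$ are at distance at least $(\diam C)/\kappa$. Together with~\eqref{eq:cut}, this shows that a link has length $\Omega(\diam C_i)$ unless it is a run or a cut inside a disk. A cut inside $B_o$ satisfies $\omega_i\diam C_i=O(R_o\Delta q)$. Hence, by Lemma~\ref{lem:radial},
\begin{equation}\label{eq:budget}
\sum_{i\text{ not a run}}\omega_i\diam C_i=O(\SP).
\end{equation}

Put $E=m^{-\beta_k}$, $\xi_0=\eta$, and $\xi_j=\sqrt{E\xi_{j-1}}$ for $j\ge1$. This sequence decreases, and $E\xi_{k-1}=\Theta(m^{-2})$. Call a cut at $o$ \emph{tiny} if both its ends are at distance less than $\xi_{k-1}R_o$ from $o$. In each visit that has a tiny cut, we choose a \emph{block} of consecutive breakpoints that contains the ends of all its tiny cuts.

We describe where the block begins; its last point is found by applying the same rule to the reversed path. Let $y_0$ be the start of the first tiny cut, and let $y_1,y_2,\ldots$ be the earlier breakpoints, in reverse order.
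\begin{enumerate}
\item If the visit begins at $s=o$, so does the block.
\item Otherwise, if an inward run ends at $y_0$ or at an earlier point of the visit, the block begins at the end of such a run.
\item Otherwise, the block begins at $y_{j-1}$, where $j\in\{1,\ldots,k-1\}$ is the least index with $|y_j|\ge\xi_{k-1-j}$.
\end{enumerate}

To justify case 3, we first show that no outward run $bb'$ ends at $y_0$ or earlier in the visit. Suppose that one does, with unit direction $e$. Its neighbors $ab$ and $b'a'$ are not runs, and both belong to the cell on the other side of its edge. Let $\theta$ be the angle of that cell at $o$. From the run onwards $q>0$, so $|x|$ increases up to the end of the first tiny cut. Thus $b'a'$ is a cut and $|a'|<\xi_{k-1}$. By~\eqref{eq:snell}, both neighbors advance in the direction $e$, so
\[
|a|\cos\theta\le a\cdot e<|b|<|b'|<a'\cdot e=|a'|\cos\theta .
\]
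Therefore $\cos\theta>0$ and $|a|<|a'|$. Then $ab$ is a tiny cut that precedes the first one, a contradiction.

Now the index $j$ exists, since otherwise the first tiny cut and the $k-1$ links before it would be $k$ consecutive cuts within distance $\eta$ of $o$. The link $y_jy_{j-1}$ is not a run, so its length is $l=\Omega(\xi_{k-1-j})$. Hence
\begin{equation}\label{eq:enter}
|y_{j-1}|^2<\xi_{k-j}^2=E\xi_{k-1-j}=O(El).
\end{equation}

Move all the points of each block to its corner, and round all other breakpoints. Links inside a block become points and have excess zero. A run that enters or leaves a block is not reversed, because its end nearer to $o$ moves to $o$. So all runs have excess zero.

Any other link $i$ is not tiny, so its length is $l=\Omega(\xi_{k-1}\diam C_i)$. Each of its ends moves by a distance $\delta$ with $\delta^2=O(El\diam C_i)$. For a rounded end this holds because $m^{-2}=O(E\xi_{k-1})$, and for an end in a block it is~\eqref{eq:enter}. So the excess is $O(E\diam C_i)$, and Observation~\ref{obs:move} and~\eqref{eq:budget} finish the proof.
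\end{proof}

\subsection{Bounding the number of consecutive cuts}

We show that a path that turns too far around a corner, and too close to it, can be shortened on the other side. For this we need to move a breakpoint away from the corner at a small cost.

Fix a visit to $o$, and let $W$ be the largest finite weight of a cell at $o$. Let $f(x)$ and $g(x)$ be the weighted distances from $s$ to $x$ and from $x$ to $t$. By~\eqref{eq:snell}, there are constants with $f_0+g_0=\SP$ such that $f(x)=f_0+p_i\cdot x$ and $g(x)=g_0-p_i\cdot x$ on every link $i$ that has an end in the visit.

\begin{lemma}\label{lem:expand}
There are constants $\gamma,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $x_i\ne o$ be a point of the visit with $|x_i|\le\delta$, and let $x\in C_i$ with $|x|\le\delta$. If link $i$ is an outward run, assume also that $x$ lies on its edge. Then
\[
f(x)\le f_0+p_i\cdot x+O(W\delta^{1+\gamma}).
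\]
\end{lemma}

\begin{proof}
We use induction along the visit, starting from $\gamma=1$. There are $O(1)$ steps, so $\gamma$ and $\delta_0$ may decrease at each of them. Let $\gamma$ be the exponent for the previous link, and put $\Delta=\delta^{2/(2+\gamma)}$. Then $\delta/\Delta\to0$ as $\delta\to0$, and
\[
\Delta^{1+\gamma}=\delta^2/\Delta=\delta^{1+\gamma/(2+\gamma)}.
\]
For any $y'\in C_i$ we have $f(x)\le f(y')+p_i\cdot(x-y')+\omega_i\ex_{u_i}(x-y')$. So it suffices to find $y'\in C_i$ with
\[
f(y')\le f_0+p_i\cdot y'+O(W\Delta^{1+\gamma})\qquad\text{and}\qquad\ex_{u_i}(x-y')=O(\delta^2/\Delta).
\]

Let $y=x_{i-1}$. If $|y|\ge\Delta$, take $y'=y$: the link has length $\Omega(\Delta)$ and its end moves by at most $2\delta$. If $y=o$, the link is an outward run, and $y'=o$ gives excess zero. These two cases cover the start of the induction.

Otherwise $0<|y|<\Delta$. Put $e'=y/|y|$. By induction and~\eqref{eq:snell}, every $y'=ze'$ with $0\le z\le\Delta$ satisfies the first requirement. For an outward run take $y'=x$. For an inward run take $y'=\Delta e'$, so that $x-y'=\Delta u_i+x$, and apply~\eqref{eq:ex}.

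For a cut, put $e=x_i/|x_i|$ and $\tau=|x_i|/|y|$, so that $u_i$ has the direction of $\tau e-e'$. Write $x=ae+be'$, where $a,b\ge0$ are $O(\delta)$. If $b+a/\tau\le\Delta$, then $z=b+a/\tau$ gives excess zero. If not, then $\tau=O(\delta/\Delta)$. Taking $z=\Delta$ gives $x-y'=\Delta(\tau e-e')+O(\delta)$, and~\eqref{eq:ex} applies again.
\end{proof}

Reversing the path gives $g(x)\le g_0-p_i\cdot x+O(W\delta^{1+\gamma})$ for a link $i$ that starts at a point of the visit, other than $o$, within distance $\delta$ of $o$. Here the exceptional links are the inward runs.

\begin{lemma}\label{lem:shallow}
There is a constant $\eta>0$, depending only on $\kappa$, such that $\M$ is $(k,\eta)$-shallow in each of the following cases:
\begin{enumerate}
\item no angle of $\M$ is acute, and $k=2$;
\item every corner has at most $D\ge3$ edges, and $k=D-1$;
\item $\M$ is part of the equilateral triangular tiling, and $k=4$.
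\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1.} A cut across an angle $\theta\ge\pi/2$ starts with $q<0$ and ends with $q>0$. So two cuts in $B_o$ cannot be consecutive.

For the other cases, consider a sequence of consecutive cuts within distance $\eta$ of $o$. They all turn around $o$ in the same direction, because consecutive links have different cells. Let $e$ and $e'$ be the unit vectors along the edges on which the sequence starts and ends. Let $C,\omega,p$ be the cell, weight and momentum of the link before the sequence, and let $C',\omega',p'$ be those of the link after it. Let $\alpha\in[0,\pi]$ be the angle from $e$ to $-p$, which lies on the side of $C$. Let $\alpha'\in[0,\pi]$ be the angle from $e'$ to $p'$, which lies on the side of $C'$.

Along the sequence, $q$ increases strictly from $-\omega\cos\alpha$ to $\omega'\cos\alpha'$. Hence
\begin{equation}\label{eq:pos}
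\omega\cos\alpha+\omega'\cos\alpha'>0,
\end{equation}
and by~\eqref{eq:cut} every cell crossed by the sequence has weight $O(\omega+\omega')$. In both cases below, these cells together with $C$ and $C'$ are all the cells at $o$, so $W=O(\omega+\omega')$. We will find a point $x$ with $|x|=\eta$ such that
\begin{equation}\label{eq:gain}
f(x)+g(x)\le\SP-\Omega(W\eta)+O(W\eta^{1+\gamma}).
\end{equation}
For small $\eta$ this contradicts $f(x)+g(x)\ge\SP$.

\emph{Case 2.} If there are $D-1$ cuts, shorten the sequence so that it meets every edge at $o$ exactly once. Each of these edges is interior, so the cells surround $o$, and $C=C'$. Let $\theta$ be the angle of $C$ at $o$. By~\eqref{eq:pos}, $\alpha+\alpha'<\pi$. In particular $\alpha,\alpha'\ne\pi$, so neither link is exceptional in Lemma~\ref{lem:expand}.

Choose $x\in C$ at angle $\theta\alpha/(\alpha+\alpha')$ from $e$, or at angle $0$ if $\alpha=\alpha'=0$. The angles that $x$ makes with $-p$ and with $p'$ add up to
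\[
|\alpha+\alpha'-\theta|\le\max(\theta,\pi-\theta)\le\pi-1/\kappa .
\]
So their cosines add up to $\Omega(1)$. Thus $(p'-p)\cdot x=\Omega(\omega\eta)$, and Lemma~\ref{lem:expand} gives~\eqref{eq:gain}.

\emph{Case 3.} If there are four cuts, then $C$ and $C'$ are the two remaining triangles at $o$. Take $x$ on their common edge. By~\eqref{eq:pos} we may assume that $\alpha<\pi/2$, reversing the path if necessary. Up to the error term of Lemma~\ref{lem:expand},
\[
f(x)-f_0\le-\eta\omega\cos(\alpha-\tfrac\pi3)\le-\eta\omega/2,\qquad g(x)-g_0\le\eta G,
\]
where $G=-\omega'\cos(\alpha'-\frac\pi3)$ if $\alpha'<\pi$. If $\alpha'=\pi$ we can take $G=\omega'$, by applying the lemma at the point $o$ and using $g(x)\le g(o)+\omega'\eta$.

If $\alpha'\le\pi/2$, then $G\le-\omega'/2$. If $\alpha'>\pi/2$, then $q<0$ along all four cuts. A cut of weight $\omega_i$ that starts with $q=-\omega_i\cos\varphi$, where $0\le\varphi\le\pi$, ends with $q=-\omega_i\cos(\varphi+\frac\pi3)$. So each of the four cuts at least halves $|q|$, and $\omega'|\cos\alpha'|\le\omega/16$. Using $\sin\alpha'\ge1-|\cos\alpha'|$, we get for both forms of $G$ that
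\[
G\le-\omega'/2+\tfrac32\,\omega'|\cos\alpha'|\le-\omega'/2+\omega/4 .
\]
In all cases $-\omega/2+G\le-(\omega+\omega')/4$, which gives~\eqref{eq:gain}.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Let $C_0,\ldots,C_k$, with $k\ge2$, be distinct consecutive cells around a corner $o$, taken as the origin. Let $e_j$ be the unit vector along the edge shared by $C_{j-1}$ and $C_j$. Assume that:
\begin{enumerate}
\item the angles of $C_1,\ldots,C_{k-2}$ at $o$ are acute;
\item $C_0$ has a corner $s$, and $C_k$ has a corner $t$, with $\angle(s,e_1),\angle(t,e_k)\in(0,\pi/2)$;
\item if $C_0$ and $C_k$ share an edge, with unit vector $e_0$, then $s\cdot e_0\le0$ and $t\cdot e_0\le0$.
\end{enumerate}
Then $\err_m(\M)=\Omega(m^{-\beta_k})$, with a constant that depends only on these cells.
\end{lemma}

\begin{proof}
\emph{The weights.} Put $E=m^{-\beta_k}$, $r_0=1$, and $r_j=\sqrt{Er_{j-1}}$ for $1\le j\le k-1$. Then $Er_{k-1}=m^{-2}$ and $mr_{k-1}\to\infty$. Let $L$ and $L'$ be the lengths of the edges along $e_{k-1}$ and $e_k$. Fix positive integers $a,b$ with $\tau_0=aL'/(bL)$ so close to $1$ that $\tau_0e_k-e_{k-1}$ has negative inner product with $e_{k-1}$ and positive inner product with $e_k$. Put
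\[
\tau=\tau_0+\frac{L'}{2bm\,r_{k-1}},\qquad r_k=\tau r_{k-1}.
\]
If $z=iL/m$ and $z'=i'L'/m$ for integers $i,i'$, and $\frac12\le z/r_{k-1}\le\frac32$, then
\begin{equation}\label{eq:miss}
|z'-\tau z|=\frac{L'}{bm}\,\Big|\,bi'-ai-\frac{z}{2r_{k-1}}\Big|\ge\frac{L'}{4bm}.
\end{equation}

Let $\Pi$ be the path $s,r_1e_1,\ldots,r_ke_k,t$, and let $u_j$ be the unit direction of its link in $C_j$. As $m\to\infty$, the directions $u_0,\ldots,u_k$ tend to those of
\[
-s,\ -e_1,\ \ldots,\ -e_{k-2},\ \tau_0e_k-e_{k-1},\ t .
\]
By assumptions 1 and 2, the products $u_{j-1}\cdot e_j$ and $u_j\cdot e_j$ have non-zero limits of the same sign, negative for $j<k$ and positive for $j=k$. So the equations $\omega_0=1$ and $\omega_ju_j\cdot e_j=\omega_{j-1}u_{j-1}\cdot e_j$ define weights $\omega_j=\Theta(1)$ for the cells $C_j$. Make all other weights infinite. The functions $\Phi(x)=\omega_ju_j\cdot x$ agree along $e_1,\ldots,e_k$, and $\Pi$ costs $\Phi(t)-\Phi(s)=O(1)$.

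\emph{Paths in the graph.} Take a shortest path from $s$ to $t$ in the graph. If $C_0$ and $C_k$ share an edge, apply to its links in $C_0$ the nearest-point projection onto the cone spanned by $s$ and $e_1$. Do the same in $C_k$ with the cone spanned by $t$ and $e_k$. No link becomes longer, and by assumption 3 the edge along $e_0$ is sent to $o$. The links keep their cells as labels.

In either case we now have a path that changes cell only at $o$ or at nodes along $e_1,\ldots,e_k$. As in Observation~\ref{obs:cal}, its cost exceeds that of $\Pi$ by its total weighted excess $X$. We must show that $X=\Omega(E)$, so assume that $X\le cE$ for a small constant $c$. Let $\Gamma$ be the part of the path before its first link in $C_k$.

\emph{The part $\Gamma$ stays close to $\Pi$.} For $j<k$, let $d_j$ be the distance from $o$ to the line through the link of $\Pi$ in $C_j$. Then $d_j=\Theta(r_{j+1})$, so $d_j^2=\Omega(Er_j)$. On the cone of $C_j$ at $o$, let $\lambda$ be the linear function that equals $1$ on that line. These functions agree on the common edges, with $\lambda(s)=1$ and $\lambda(o)=0$.

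Let $\Lambda=\max_\Gamma|\lambda-1|$, and let $\ell_j$ be the total length of the links of $\Gamma$ in $C_j$. Clearly $\ell_0=O(1)$. For $j\ge1$, these links lie within distance $O((1+\Lambda)r_j)$ of $o$. The subpath from the first to the last of them costs at most the increase of $\Phi$ plus $X$, and $X\le E\le r_j$. Hence $\ell_j=O((1+\Lambda)r_j)$ for all $j<k$.

A link $v$ in $C_j$ changes $\lambda$ by $|v_\perp|/d_j$. By~\eqref{eq:ex} and the Cauchy--Schwarz inequality,
\[
\Lambda\le\sum_{j<k}\frac{\sqrt{2X\ell_j/\omega_j}}{d_j}=O\big(\sqrt{c(1+\Lambda)}\big).
\]
For small $c$ this forces $\Lambda\le\frac12$.

\emph{The last cut.} In particular, $\Gamma$ avoids $o$. So it ends by crossing $C_{k-1}$ from a node $ze_{k-1}$ to a node $z'e_k$, with $z/r_{k-1}$ and $z'/r_k$ in $[\frac12,\frac32]$. The displacement
\[
v=z(\tau e_k-e_{k-1})+(z'-\tau z)e_k
\]
has length $O(r_{k-1})$, and its component orthogonal to $u_{k-1}$ is $\Omega(1/m)$ by~\eqref{eq:miss}. Subadditivity and~\eqref{eq:ex} give $X=\Omega(m^{-2}/r_{k-1})=\Omega(E)$.
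\end{proof}

\subsection{Rates of convergence}

We can now combine the upper and the lower bounds.

\begin{theorem}\label{thm:degree}
Let $D\ge3$. Every $\kappa$-shaped planar mesh with at most $D$ edges at each corner satisfies $\err_m(\M)=O(m^{-\beta_{D-1}})$, with a constant that depends only on $\kappa$ and $D$. For every $D\ge 3$ there is a planar mesh of maximum degree $D$ with $\err_m(\M)=\Theta(m^{-\beta_{D-1}})$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:shallow}. For the example, surround $o$ by $D$ cells whose other corners lie on the unit circle. Let $C_1,\ldots,C_{D-2}$ be triangles with total angle $\pi/3$ at $o$. Let $C_0$ and $C_{D-1}$ be quadrilaterals with angle $5\pi/6$ at $o$, whose opposite corners $s$ and $t$ are at angle $\pi/4$ from $e_1$ and $e_{D-1}$, respectively. Lemma~\ref{lem:lower} applies with $k=D-1$.
\end{proof}

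\begin{theorem}\label{thm:regular}
Let $\M$ be a finite part of a regular tiling that contains all the cells around some corner. Then $\err_m(\M)=\Theta(m^{-4/3})$ for squares and hexagons, and $\err_m(\M)=\Theta(m^{-16/15})$ for triangles. The constants are absolute.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:upper} and~\ref{lem:shallow}. For the lower bounds we apply Lemma~\ref{lem:lower}. For squares, take $k=2$ and the corners $s,t$ at angle $\pi/4$. For hexagons, take $k=2$ and the corners at angle $\pi/6$, which satisfy $s\cdot e_0=t\cdot e_0=0$. For triangles, take $k=4$ and the corners at angle $\pi/3$.
\end{proof}

The weights in Lemma~\ref{lem:lower} have to vary with $m$. For a fixed mesh and fixed positive weights, rounding gives error $O(m^{-2})$ by Observation~\ref{obs:move}, with a constant that depends on the lengths of the links. A fixed mesh has only finitely many assignments with weights in $\{1,\infty\}$, so we obtain the following contrast with~\cite{BEOS23,BEOS24}.

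\begin{observation}\label{obs:obstacles}
On a fixed mesh as in Theorem~\ref{thm:regular}, the worst-case error over weights in $\{1,\infty\}$ is $O(m^{-2})$. For large $m$ this is polynomially smaller than $\err_m(\M)$.
\end{observation}

\section{Cubic meshes}\label{sec:cubic}

Now let $\M$ be a finite set of unit cubes with corners in $\mathbb Z^d$, where $d\ge2$. The nodes are the points of $\frac1m\mathbb Z^d$ on the boundaries of the cubes. Paths and $\err_m(\M)$ are defined as before, and Lemma~\ref{lem:normal} remains valid.

Traverse a shortest path with speed equal to the current weight, as in the classical analogy between optics and mechanics. Its velocity is then the momentum $p$. A \emph{passage} of a coordinate is a maximal open interval of time in which that coordinate is not an integer. Passages of different coordinates are counted separately.

\begin{lemma}\label{lem:passage}
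During a passage $I$, its coordinate changes by $\pm1$ at constant speed. Hence $\SP=\sum_I1/|I|$.
\end{lemma}

\begin{proof}
If a coordinate of a breakpoint is not an integer, the breakpoint can slide in that coordinate within both adjacent cubes. As in~\eqref{eq:snell}, that component of $p$ is then continuous. So the coordinate is affine on $I$, and its values at the two ends are consecutive integers. Finally, the cost is $\int|p|^2=\sum_I|I|\cdot|I|^{-2}$.
\end{proof}

The endpoints of all passages divide the time axis into open intervals, which we call \emph{gaps}. During a gap $G$ the velocity $p_G$ is constant, and the path stays in the relative interior of one face $F_G$, of any dimension, of a cube of weight $|p_G|$. Let $J(G)$ be a shortest passage whose closure meets the closure of $G$.

\begin{lemma}\label{lem:gaps}
Each passage equals $J(G)$ for at most $8d$ gaps $G$. Moreover, $\sum_{G\subseteq I}|J(G)|\le24d^2|I|$ for every passage $I$.
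\end{lemma}

\begin{proof}
If $J(G)=J$, then some endpoint of $G$ lies in the closure of $J$. By the choice of $J$, this point is an endpoint of a passage of length at least $|J|$. For each coordinate, the closure of $J$ contains at most two left and two right endpoints of such passages. Each of these points bounds at most two gaps, which proves the first claim.

If $G\subseteq I$, then $|J(G)|\le|I|$, so $J(G)$ lies in the interval of length $3|I|$ concentric with $I$. The passages in that interval have total length at most $3d|I|$, and each is counted at most $8d$ times.
\end{proof}

\begin{theorem}\label{thm:cubic}
Every cubic mesh in dimension $d\ge2$ satisfies $\err_m(\M)=O(m^{-4/3})$, with a constant that depends only on $d$. If it contains a $2\times2\times1\times\cdots\times1$ block of cubes, then $\err_m(\M)=\Theta(m^{-4/3})$.
\end{theorem}

\begin{proof}
Put $\delta=m^{-2/3}$, and let $m$ be so large that $48d^2\delta\le1$. Delete from the time axis every gap with $|G|\le\delta|J(G)|$. By Lemma~\ref{lem:gaps}, each passage $I$ shrinks to an interval $I'$ with
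\[
|I|-|I'|\le24d^2\delta|I|\le|I|/2 .
\]
Let each coordinate make its unit change at constant speed during $I'$. This defines a path from $s$ to $t$. During each remaining gap $G$ it lies in the closed face $F_G$, and has a constant velocity $p'_G$.

At the ends of the remaining gaps, round all coordinates to the nearest multiple of $1/m$. The points stay in their faces and have at least one integer coordinate, so we obtain a path in the graph. Its link $v_G$ for the gap $G$ differs from $|G|p'_G$ by at most $\sqrt d/m$.

Each coordinate still changes by exactly $\pm1$ over each passage. Hence $\sum_Gp_G\cdot v_G=\sum_I1/|I|=\SP$, where $G$ ranges over the remaining gaps. By~\eqref{eq:ex} with $\mu=|G||p_G|$,
\begin{align*}
\SGP-\SP&\le\sum_G\frac{\big|v_G-|G|p_G\big|^2}{2|G|}
\le\sum_G|G|\,|p'_G-p_G|^2+\frac d{m^2}\sum_G\frac1{|G|}\\
&\le\sum_I\frac{(|I|-|I'|)^2}{|I'|\,|I|^2}+\frac{d}{\delta m^2}\sum_G\frac1{|J(G)|}\\
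&\le\Big(2(24d^2\delta)^2+\frac{8d^2}{\delta m^2}\Big)\sum_I\frac1{|I|}.
\end{align*}
By Lemma~\ref{lem:passage}, the relative error is at most $(1152d^4+8d^2)m^{-4/3}$.

For the lower bound, take the products of $[0,1]^{d-2}$ with the three weighted squares used in Theorem~\ref{thm:regular}, and make all other weights infinite. Place $s$ and $t$ in the plane where the last $d-2$ coordinates vanish. Project a path of the graph onto this plane, and merge consecutive links that lie in the same square. This gives a path of the planar graph of no larger cost, so the planar lower bound carries over.
\end{proof}

\section{Conclusions}

We showed that $\Theta(\varepsilon^{-1/2})$ Steiner points per interior edge are necessary and sufficient to approximate shortest paths between corners, for all weights at once, in a two-dimensional mesh. Equally spaced points in planar meshes also give weight-independent guarantees, and their error decreases faster than $1/m$. However, their exponent depends on how the cells meet at the corners, and it can be arbitrarily close to $1$.

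Several questions are not answered here. Theorem~\ref{thm:degree} gives the worst exponent for each maximum degree, but not the exponent of every individual mesh. For example, for an acute triangulation of maximum degree $D\ge4$, our lemmas place it between $\beta_{D-1}$ and $\beta_{D-2}$. It would also be interesting to determine the rate of equally spaced points in tetrahedral meshes, and the best constant in Theorem~\ref{thm:opt} for the regular tilings.

\begin{thebibliography}{10}

\bibitem{ADMS}
L.~Aleksandrov, H.~Djidjev, A.~Maheshwari, and J.-R. Sack.
An approximation algorithm for computing shortest paths in weighted 3-d domains.
\emph{Discrete \& Computational Geometry}, 50:124--184, 2013.

\bibitem{AMS}
L.~Aleksandrov, A.~Maheshwari, and J.-R. Sack.
Determining approximate shortest paths on weighted polyhedral surfaces.
\emph{Journal of the ACM}, 52:25--53, 2005.

\bibitem{BNTK}
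J.~P. Bailey, A.~Nash, C.~A. Tovey, and S.~Koenig.
Path-length analysis for grid-based path planning.
\emph{Artificial Intelligence}, 301:103560, 2021.

\bibitem{BEOS23}
P.~Bose, G.~Esteban, D.~Orden, and R.~I. Silveira.
On approximating shortest paths in weighted triangular tessellations.
\emph{Artificial Intelligence}, 318:103898, 2023.

\bibitem{BEOS24}
P.~Bose, G.~Esteban, D.~Orden, and R.~I. Silveira.
Approximating shortest paths in weighted square and hexagonal meshes.
arXiv:2404.07562, 2024.

\bibitem{LMS}
M.~Lanthier, A.~Maheshwari, and J.-R. Sack.
Approximating shortest paths on weighted polyhedral surfaces.
\emph{Algorithmica}, 30:527--562, 2001.

\bibitem{MP}
J.~S.~B. Mitchell and C.~H. Papadimitriou.
The weighted region problem: finding shortest paths through a weighted planar subdivision.
\emph{Journal of the ACM}, 38:18--73, 1991.

\bibitem{Moser}
T.~J. Moser.
Shortest path calculation of seismic rays.
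\emph{Geophysics}, 56:59--67, 1991.

\bibitem{Sturm}
J.~F. Sturm.
Error bounds for linear matrix inequalities.
\emph{SIAM Journal on Optimization}, 10:1228--1248, 2000.

\bibitem{SR}
Z.~Sun and J.~H. Reif.
On finding approximate optimal paths in weighted regions.
\emph{Journal of Algorithms}, 58:1--32, 2006.

\end{thebibliography}

\end{document}
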